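# A DIRECT PROOF OF THE OPTIMALITY CONDITIONS FOR CONVEX PROBLEMS OF BOLZA WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Rockafellar (1972) characterizes the optimal arcs of a convex problem of Bolza with state constraints by Hamiltonian conditions in which the costate has bounded variation. It assumes a finite, summable Hamiltonian, a regularity condition on the interiors of the constraint sets, attainability of the endpoints, and strict feasibility. A short, self-contained proof is given under the same assumptions. No dual problem, weak compactness or conjugate of an integral functional is needed. The endpoint values of the costate are found by separation in finite dimensions, its differential is a subgradient of a single value function, and the pointwise conditions follow by testing against constant vectors.

## 1. Introduction

We study the following convex control problem:

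$$\text{Minimize}\quad F(x)=\int_0^1 f\bigl(t,x(t),\dot x(t)-A(t)x(t)\bigr)\,dt+l(x(0),x(1)) \tag{1.1}$$

over the absolutely continuous functions (*arcs*) $x:[0,1]\to R^n$ that satisfy

$$x(t)\in X(t)\quad\text{for every } t. \tag{1.2}$$

Each $A(t)$ is an $n\times n$ matrix, and each $X(t)$ is a nonempty closed convex subset of $R^n$. The functions $f(t,\cdot,\cdot)$ and $l$ map $R^n\times R^n$ into $(-\infty,+\infty]$ and are convex, lower semicontinuous and finite somewhere. Constraints on the control $\dot x-Ax$ and on the endpoints are expressed by infinite values. An arc is *optimal* if it satisfies (1.2) and gives $F$ a finite value that is least among such arcs.

The main result of Rockafellar's paper [7, Thm. 5] says that an arc is optimal exactly when it satisfies a system of subgradient relations together with some costate $p$ of bounded variation. There are four hypotheses:

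- the Hamiltonian is finite and summable in $t$ (*integrability*);
- the sets $X(t)$ have interiors that depend regularly on $t$ (*interiority*);
- the attainable and the permitted endpoint pairs have a relative interior point in common (*attainability*);
- some arc of finite cost stays in the interior of $X(t)$ (*strict feasibility*).

Our purpose is to prove this theorem, with these hypotheses, from textbook facts alone. The theorems of [7] on existence and on the dual problem are neither used nor reproved.

The proof in [7] first removes the state constraint by a multiplier. This leaves a problem with general endpoint conditions, to which the duality theorem of [5] is applied. The multiplier is then identified through the theory of integral functionals on spaces of continuous functions [6]. Most of the work lies in these two earlier papers.

We proceed in the opposite order and remove the endpoint conditions first, while the state constraint remains in force. The relative interior hypothesis is thereby used up in a separation argument in $R^{2n+1}$. Once the endpoints are free, the optimal value is bounded above under uniformly small perturbations of the state. It therefore has a subgradient, and this subgradient is the entire measure $dp$.

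Measurability is dealt with in § 2. The one estimate needed, a consequence of Gronwall's inequality, is proved in § 3. The costate is constructed in § 4, and the theorem is stated and proved in § 5.

The closest later work is that of Rockafellar [8] and of Pennanen and Perkkiö [2], who develop duality for arcs of bounded variation. The results of [2] allow less regular constraints. They rest on the conjugacy formulas of [3], and for necessary conditions they call again on [5].

Our § 3 owes its main device to this literature. Interpolating velocities over a simplex, and solving the resulting Lipschitz equation so as to bound a value function, is the method of [2, proof of Thm. 3.1], where the authors refer back to [8]. We add an exceptional set of times to the construction. The same estimate then also shows that arcs of infinite cost can be disregarded in the attainability hypothesis, a point for which [7] appeals to [5, Cor. 4 of Thm. 3]. Perturbation of the state by continuous functions appears in [7, § 7] for another purpose. Lemmas 1 and 5 are known in substance from [5], [6] and are given short direct proofs. The sufficiency argument is essentially that of [7]. What we contribute is the arrangement that makes the duality theory unnecessary.

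## 2. The Lagrangian and the Hamiltonian

Let $\mathscr C$ be the space of continuous functions from $[0,1]$ to $R^n$, with the maximum norm $\|\cdot\|$, and let $\mathscr A\subset\mathscr C$ be the space of arcs. Put

$$Z=\{z\in\mathscr C \mid z(t)\in X(t)\text{ for every }t\},\qquad S=Z\cap\mathscr A,\qquad e(x)=(x(0),x(1)).$$

The argument $t$ is often omitted from functions of time. Define

$$h(t,x,p)=\sup_{u\in R^n}\{p\cdot u-f(t,x,u)\}.$$

**INTEGRABILITY ASSUMPTION.** *The entries of $A$ are summable on $[0,1]$. For every $(x,p)\in R^n\times R^n$, the function $h(\cdot,x,p)$ is finite and summable on $[0,1]$.*

This assumption is in force throughout. We work with

$$L(t,x,v)=f(t,x,v-A(t)x),\qquad H(t,x,p)=h(t,x,p)+p\cdot A(t)x.$$

The functions $L(t,x,\cdot)$ and $H(t,x,\cdot)$ are conjugate to each other. Hence

$$L(t,x,v)\ge p\cdot v-H(t,x,p), \tag{2.1}$$

with equality if and only if $v$ belongs to the subdifferential $\partial_pH(t,x,p)$ [4, Thm. 23.5].

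The function $H$ is finite, summable in $t$, convex in $p$, and concave in $x$, the last because $L$ is jointly convex in $(x,v)$. It is therefore continuous in $(x,p)$ [4, Thm. 35.1]. Also, $L(t,x,v)$ is the supremum of the right side of (2.1) over rational $p$. Thus $H$ and $L$ are measurable for the product of the Lebesgue sets in $[0,1]$ and the Borel sets in $R^{2n}$.

We use the measurable selection theorem in the following form [9, Thm. 14.8 and Cor. 14.6]: a product measurable subset of $[0,1]\times R^n$ whose sections are nonempty and closed contains the graph of a measurable function on $[0,1]$.

**LEMMA 1.** *Let $z,p:[0,1]\to R^n$ be bounded and measurable. Then $H(t,z,p)$ is summable, and there is a summable $v:[0,1]\to R^n$ such that*

$$L(t,z,v)=p\cdot v-H(t,z,p)\quad\text{for every }t. \tag{2.2}$$

*Proof.* Take a closed cube $Q$, centered at $0$, that contains the unit balls about all the points $z(t)$ and $p(t)$. Let $Q_0$ consist of its center and vertices. If $\psi$ is convex and $|\psi|\le m$ on $Q_0$, then $\psi\le m$ on $Q$, and so $\psi(a)\ge2\psi(0)-\psi(-a)\ge-3m$ on $Q$. Thus $|\psi|\le 3m$ on $Q$, and the same is true for concave $\psi$. Applying this in each variable, we get

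$$|H(t,\cdot,\cdot)|\le\kappa(t):=9\max_{Q_0\times Q_0}|H(t,\cdot,\cdot)|\quad\text{on }Q\times Q,$$

where $\kappa$ is summable. This proves the first assertion.

The pairs $(t,v)$ satisfying the equation in (2.2) form a product measurable set. Its sections $\partial_pH(t,z(t),p(t))$ are nonempty and closed, so it has a measurable selection $v$. For $|q|\le1$ we have $q\cdot v\le H(t,z,p+q)-H(t,z,p)\le2\kappa$. Hence $|v|\le2\kappa$. ∎

Since $L(t,z,v)\ge-H(t,z,0)$, the formula

$$I(z,v)=\int_0^1L(t,z,v)\,dt\qquad(z\in\mathscr C,\ v\text{ summable})$$

defines a convex functional with values in $(-\infty,+\infty]$. We have $F(x)=I(x,\dot x)+l(e(x))$.

## 3. Correction of arcs

The next lemma adjusts an arc for a small shift $y$ in the state. At the same time it replaces the cost by a fixed summable bound on a small set of times $T$.

**LEMMA 2.** *Let $x\in\mathscr A$ satisfy $L(t,x,\dot x)<+\infty$ a.e. Then there are a summable function $k\ge0$ and a constant $K\ge1$ with the following property. Whenever $y\in\mathscr C$ and a measurable set $T\subset[0,1]$ satisfy*

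$$\delta:=K\Bigl(\|y\|+\int_Tk\,dt\Bigr)\le1,$$

*there is an arc $w$ such that $\|w+y-x\|\le\delta$ and*

$$L(t,w+y,\dot w)\le\begin{cases}k&\text{a.e. on }T,\\ k+|L(t,x,\dot x)|&\text{a.e. off }T.\end{cases} \tag{3.1}$$

*Proof.* Let $a_0,\dots,a_n$ be the vertices of a simplex containing the unit ball of $R^n$. By Lemma 1 with $p=0$, there are summable functions $v_i$ for which $L(t,x+a_i,v_i)$ is summable. Let $\xi\mapsto B(t)\xi+b(t)$ be the affine map that sends each $a_i$ to $v_i(t)-\dot x(t)$. Its coefficients are fixed linear combinations of the components of these vectors, so they are summable. Set

$$k=|B|+|b|+\sum_{i=0}^n|L(t,x+a_i,v_i)|,\qquad K=\exp\int_0^1k\,dt,$$

where $|B|$ is the operator norm.

By convexity, $L(t,x+\xi,\dot x+B\xi+b)\le k$ whenever $|\xi|\le1$. Apply this to $\xi/\lambda$ and take a convex combination with $(x,\dot x)$. For almost every $t$ we obtain

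$$L(t,x+\xi,\dot x+B\xi+\lambda b)\le(1-\lambda)L(t,x,\dot x)+\lambda k\quad\text{whenever }|\xi|\le\lambda\le1, \tag{3.2}$$

the case $\lambda=0$ being trivial.

Let $\chi_T$ equal $1$ on $T$ and $0$ elsewhere, and consider the equation

$$\dot\eta=B(\eta+y)+\max\{|\eta+y|,\chi_T\}\,b,\qquad\eta(0)=0.$$

The right side is summable in $t$ and Lipschitz in $\eta$ with the summable constant $k(t)$. Picard iteration therefore gives a solution $\eta\in\mathscr A$. Put $\xi=\eta+y$. Since $|\dot\eta|\le k(|\xi|+\chi_T)$, we have

$$|\xi(t)|\le\|y\|+\int_Tk\,ds+\int_0^tk|\xi|\,ds,$$

and Gronwall's inequality yields $\|\xi\|\le\delta\le1$. Take $w=x+\eta$. Then $w+y-x=\xi$, and (3.1) follows from (3.2) with $\lambda=\max\{|\xi|,\chi_T\}$. ∎

Consider the two convex sets of endpoint pairs

$$D=\{e(x)\mid x\in\mathscr A,\ L(t,x,\dot x)<+\infty\text{ a.e.}\},\qquad D_0=\{e(x)\mid x\in\mathscr A,\ I(x,\dot x)<+\infty\}.$$

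The state constraint plays no part in either.

**COROLLARY.** $D_0\subset D\subset\operatorname{cl}D_0$.

*Proof.* The first inclusion is clear. Let $x$ be an arc with $L(t,x,\dot x)<+\infty$ a.e. The sets $T_j=\{t\mid |L(t,x,\dot x)|>j\}$ decrease to a null set, so $\int_{T_j}k\,dt\to0$. For large $j$, Lemma 2 with $y=0$ and $T=T_j$ gives arcs $w_j$ such that $\|w_j-x\|\to0$ and $L(t,w_j,\dot w_j)\le k+j$. Thus $e(w_j)\in D_0$ and $e(w_j)\to e(x)$. ∎

## 4. Construction of the costate

We now impose the other three hypotheses of [7]. Closures and interiors of sets of pairs $(t,x)$ are taken in $[0,1]\times R^n$.

**INTERIORITY ASSUMPTION.** *Every $X(t)$ has nonempty interior, and the set $W=\{(t,x)\mid x\in\operatorname{int}X(t)\}$ is the interior of the closure of the graph $\{(t,x)\mid x\in X(t)\}$.*

**ATTAINABILITY ASSUMPTION.** *The relative interior of $D$ meets the relative interior of $E=\{c\in R^{2n}\mid l(c)<+\infty\}$.*

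**STRICT FEASIBILITY ASSUMPTION.** *Some arc $\tilde x$ with $F(\tilde x)<+\infty$ has $\tilde x(t)\in\operatorname{int}X(t)$ for all $t$.*

The graph of $\tilde x$ is a compact subset of the open set $W$. Hence there is a $\rho>0$ such that

$$z\in Z\quad\text{whenever } z\in\mathscr C\text{ and }\|z-\tilde x\|\le\rho. \tag{4.1}$$

Recall that two nonempty convex sets in a finite-dimensional space can be *properly separated*, that is, separated by a hyperplane not containing both, if and only if their relative interiors are disjoint [4, Thm. 11.3].

**LEMMA 3.** *Under the four assumptions, let $\bar x$ be optimal. Then there is a subgradient $d=(d_0,d_1)\in\partial l(e(\bar x))$ such that $\bar x$ minimizes $I(x,\dot x)+d\cdot e(x)$ over $S$.*

*Proof.* The sets

$$C_1=\{(e(x),\alpha)\mid x\in S,\ I(x,\dot x)<\alpha\},\qquad C_2=\{(c,\alpha)\mid l(c)+\alpha\le F(\bar x)\}$$

in $R^{2n}\times R$ are nonempty and convex. They are disjoint because $\bar x$ is optimal. So there are $d$, $\beta$, $\gamma$ such that $d\cdot c+\beta\alpha$ is at least $\gamma$ on $C_1$, at most $\gamma$ on $C_2$, and not identically $\gamma$ on $C_1\cup C_2$. Since $\alpha$ can be increased freely in $C_1$, we have $\beta\ge0$.

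Suppose $\beta=0$. Then $d\cdot c\le\gamma$ on $E$, and $d\cdot e(x)\ge\gamma$ for all $x\in S$ with $I(x,\dot x)<+\infty$. In particular $d\cdot e(\tilde x)=\gamma$.

Now let $x$ be any arc with $I(x,\dot x)<+\infty$. For small $\varepsilon>0$, the arc $(1-\varepsilon)\tilde x+\varepsilon x$ lies in $S$ by (4.1), and its integral cost is finite. It follows that $d\cdot e(x)\ge\gamma$. Thus $d\cdot c\ge\gamma$ on $D_0$, and hence on $D$ by the corollary to Lemma 2. Moreover $d\cdot c$ is not identically $\gamma$ on $D\cup E$, since this set contains the projection of $C_1\cup C_2$. So $D$ and $E$ are properly separated, which contradicts attainability.

We may therefore take $\beta=1$. Then

$$I(x,\dot x)+d\cdot e(x)\ \ge\ \gamma\ \ge\ F(\bar x)-l(c)+d\cdot c\qquad(x\in S,\ c\in E).$$

The choice $c=e(\bar x)$ gives the minimizing property. The choice $x=\bar x$ gives $d\in\partial l(e(\bar x))$. ∎

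Let $\mathscr B$ be the space of functions $p:[0,1]\to R^n$ of bounded variation. As in [7], an element of $\mathscr B$ is specified by its initial value $p(0)$ and an $R^n$-valued Borel measure $dp$ on $[0,1]$, and jumps at both ends are allowed. We use the representative $p(t)=p(0)+dp([0,t])$ for $0<t\le1$. Integrals against $dp$ extend over the closed interval. Fubini's theorem gives

$$\int_0^1w\cdot dp+\int_0^1p\cdot\dot w\,dt=p(1)\cdot w(1)-p(0)\cdot w(0)\qquad(w\in\mathscr A). \tag{4.2}$$

We also need the following consequence of the Hahn–Banach theorem [1, Chap. I, Lemma 2.1 and Prop. 5.2]: an extended-real-valued convex function on a normed space has a subgradient at any point where it is finite and near which it is bounded above.

**LEMMA 4.** *Under the four assumptions, let $\bar x$ be optimal. Then there is a $p\in\mathscr B$ such that*

(a) $(p(0),-p(1))\in\partial l(e(\bar x))$;

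(b) $L(t,\bar x,\dot{\bar x})=p\cdot\dot{\bar x}-H(t,\bar x,p)$ *a.e.*;

(c) *$\bar x$ maximizes over $Z$ the functional*

$$\Psi(z)=\int_0^1H(t,z,p)\,dt+\int_0^1z\cdot dp. \tag{4.3}$$

*Proof.* With $d$ as in Lemma 3, define for $y\in\mathscr C$

$$\varphi(y)=\inf\{I(w+y,\dot w)+d\cdot e(w)\mid w\in\mathscr A,\ w+y\in Z\}.$$

This function is convex, and $\varphi(0)=I(\bar x,\dot{\bar x})+d\cdot e(\bar x)$ is finite.

Apply Lemma 2 with $x=\tilde x$ and $T=\varnothing$. If $K\|y\|\le\min\{1,\rho\}$, the resulting arc $w$ has $w+y\in Z$ by (4.1). It also satisfies

$$\|w-\tilde x\|\le2,\qquad I(w+y,\dot w)\le\int_0^1\bigl(k+|L(t,\tilde x,\dot{\tilde x})|\bigr)\,dt<+\infty.$$

Hence $\varphi$ is bounded above near $0$ and has a subgradient there. By the Riesz representation theorem, there is an $R^n$-valued measure $\nu$ with $\varphi(y)\ge\varphi(0)+\int y\cdot d\nu$ for all $y\in\mathscr C$. Taking $y=z-w$, we find

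$$I(z,\dot w)-\int_0^1z\cdot d\nu+\Bigl[d\cdot e(w)+\int_0^1w\cdot d\nu\Bigr]\ge\varphi(0)\qquad(z\in Z,\ w\in\mathscr A), \tag{4.4}$$

with equality at $z=w=\bar x$.

Adding a constant vector $c$ to $w$ changes the left side by $c\cdot(d_0+d_1+\nu([0,1]))$. Since $c$ is arbitrary, $d_0+d_1+\nu([0,1])=0$. Define $p\in\mathscr B$ by $p(0)=d_0$ and $dp=\nu$. Then $p(1)=-d_1$, which proves (a). By (4.2), the bracket in (4.4) equals $-\int p\cdot\dot w\,dt$.

Given $z\in Z$, choose $w$ so that $\dot w$ is the function $v$ of Lemma 1. The left side of (4.4) then becomes $-\Psi(z)$. Using the case of equality in (4.4), and then (2.1), we get

$$-\Psi(z)\ \ge\ \varphi(0)=\int_0^1\bigl[L(t,\bar x,\dot{\bar x})-p\cdot\dot{\bar x}\bigr]dt-\int_0^1\bar x\cdot dp\ \ge\ -\Psi(\bar x).$$

This proves (c). Taking $z=\bar x$ shows that the last inequality is an equality, and by (2.1) this forces (b). ∎

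## 5. Necessary and sufficient conditions

Let $N(t,x)$ be the normal cone to $X(t)$ at $x$. It consists of the vectors $q$ with $q\cdot(c-x)\le0$ for all $c\in X(t)$ when $x\in X(t)$, and it is empty otherwise. The symbol $\partial_x$ denotes the subdifferential of a concave function of $x$, and $A^*$ is the transpose of $A$.

For $p\in\mathscr B$, write the Lebesgue decomposition of its differential as $dp=\dot p\,dt+d\mu$, with $\mu$ singular. Let $\theta$ be a finite positive measure with respect to which $\mu$ is absolutely continuous. The arguments below apply to any such $\theta$.

**OPTIMALITY CONDITIONS.** *The pair $x\in\mathscr A$, $p\in\mathscr B$ satisfies*

$$\dot x-Ax\in\partial_ph(t,x,p)\quad\text{a.e.}, \tag{5.1}$$

$$\dot p+A^*p\in-\partial_xh(t,x,p)+N(t,x)\quad\text{a.e.}, \tag{5.2}$$

$$d\mu/d\theta\in N(t,x)\quad\theta\text{-a.e.}, \tag{5.3}$$

$$(p(0),-p(1))\in\partial l(x(0),x(1)). \tag{5.4}$$

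These are the generalized optimality conditions of [7, § 6]. Since $\partial_pH=\partial_ph+Ax$, condition (5.1) is equivalent to

$$L(t,x,\dot x)=p\cdot\dot x-H(t,x,p)\quad\text{a.e.} \tag{5.5}$$

A finite concave function attains its maximum over a convex set at a point of the set if and only if one of its subgradients there is normal to the set [4, Thm. 27.4]. Since $\partial_xH=\partial_xh+A^*p$, condition (5.2) is therefore equivalent to the statement that, for almost every $t$,

$$x\in X(t)\quad\text{and}\quad H(t,c,p)-H(t,x,p)+(c-x)\cdot\dot p\le0\ \text{ for all }c\in X(t). \tag{5.6}$$

**LEMMA 5.** *Assume integrability and interiority, and let $p\in\mathscr B$. If $x\in Z$ maximizes the functional (4.3) over $Z$, then (5.6) holds for almost every $t$, and (5.3) holds.*

*Proof.* Fix $c\in R^n$. The set $G_c=\{t\mid c\in\operatorname{int}X(t)\}$ is open in $[0,1]$, because $W$ is open. Define a finite signed measure by

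$$d\sigma=[H(t,c,p)-H(t,x,p)]\,dt+(c-x)\cdot dp.$$

If $\alpha:[0,1]\to[0,1]$ is continuous and vanishes outside $G_c$, then $z=x+\alpha(c-x)$ belongs to $Z$. Concavity of $H$ in the state gives

$$\int_0^1\alpha\,d\sigma\le\Psi(z)-\Psi(x)\le0.$$

By regularity of Borel measures, $\sigma$ is nonpositive on all Borel subsets of $G_c$. Its absolutely continuous and singular parts are carried by disjoint sets, so both have the same property. That is,

$$H(t,c,p)-H(t,x,p)+(c-x)\cdot\dot p\le0\quad\text{a.e. on }G_c,$$

$$(c-x)\cdot\frac{d\mu}{d\theta}\le0\quad\theta\text{-a.e. on }G_c.$$

Now let $c$ range over the rational points, and unite the countably many exceptional sets for each inequality. Outside its exceptional set, each inequality holds for all rational $c\in\operatorname{int}X(t)$. Such points are dense in the convex set $X(t)$, so by continuity the inequality holds for all $c\in X(t)$. ∎

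**THEOREM** (Rockafellar [7, Thm. 5]). *Assume integrability, interiority, attainability and strict feasibility. An arc $x$ is optimal if and only if (5.1)–(5.4) hold for some $p\in\mathscr B$. For the sufficiency of these conditions, only integrability and interiority are required.*

*Proof.* If $x$ is optimal, take $p$ from Lemma 4. Parts (a) and (b) of that lemma are (5.4) and (5.5). Part (c) and Lemma 5 give (5.6) and (5.3). This proves necessity.

Conversely, let $x$ and $p$ satisfy the conditions. By (5.6), $x(t)\in X(t)$ for almost every $t$. We show first that this holds for every $t$.

Fix $t_0\in[0,1]$ and $c\in\operatorname{int}X(t_0)$. Since $W$ is open, there are an open neighborhood $J$ of $t_0$ in $[0,1]$ and an $r>0$ such that $X(t)$ contains the ball of radius $r$ about $c$ for all $t\in J$. For $0<\varepsilon<1$, consider the open set

$$O=\{(t,a)\mid t\in J,\ |a-(1-\varepsilon)x(t)-\varepsilon c|<\varepsilon r\}.$$

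The points of $O$ at which $x(t)\in X(t)$ are dense in $O$, and by convexity they belong to the graph of $X$. Interiority then gives $O\subset W$. In particular $(1-\varepsilon)x(t_0)+\varepsilon c\in X(t_0)$. Letting $\varepsilon\to0$, we get $x(t_0)\in X(t_0)$. Thus $x\in S$.

Next, $I(x,\dot x)$ is finite by (5.5) and Lemma 1, and $l(e(x))$ is finite by (5.4). For any $z\in S$, relations (2.1), (5.5) and (5.6) give

$$L(t,z,\dot z)-L(t,x,\dot x)\ge p\cdot(\dot z-\dot x)+\dot p\cdot(z-x)\quad\text{a.e.}$$

Also $\int(z-x)\cdot d\mu\le0$ by (5.3). Integrating, and using (4.2) and (5.4), we obtain

$$\begin{aligned}I(z,\dot z)-I(x,\dot x)&\ge\int_0^1p\cdot(\dot z-\dot x)\,dt+\int_0^1(z-x)\cdot dp\\&=p(1)\cdot(z(1)-x(1))-p(0)\cdot(z(0)-x(0))\\&\ge l(e(x))-l(e(z)).\end{aligned}$$

Hence $F(z)\ge F(x)$, and $x$ is optimal. ∎

The optimality criterion for problems without state constraints [7, Thm. 4], on which the original proof depends, now follows as a special case.

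**COROLLARY.** *Let $X(t)=R^n$ for all $t$, and assume integrability and attainability. An arc $x$ is optimal if and only if (5.1), (5.2) and (5.4) hold, with $N(t,x)=\{0\}$, for some absolutely continuous $p$.*

*Proof.* Interiority holds trivially, any optimal arc is strictly feasible, and (5.3) says that $\mu=0$. ∎
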